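\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\vspace{7pt}\textit{#1}\ }

\begin{document}

\title{When Algebraic Structure Helps Single-Letter Random Coding on Cognitive Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inner bounds for the discrete memoryless cognitive interference channel have been enlarged by adding codebooks and by crediting dependencies among codewords. We determine when algebraic codes can enlarge them further. We consider optimally decoded single-letter ensembles over fixed finite alphabets, with any finite number of superposition and binning layers, built from i.i.d.\ codebooks and dithered random linear or abelian group codes. We assume zero waste, an entropy condition that the usual random selection within bins satisfies. With two users, algebraic structure never helps: the largest region is that of Rini, Tuninetti and Devroye if one transmitter is cognitive, that of Marton if both are, and that of Han and Kobayashi if neither is. With three or more users, it helps on some channel for every pattern of cognition. We give a $q$-ary channel on which linear codes without cognition deliver $\frac12\log q$ to each of three users. With unstructured codebooks, even under full cognition, delivering this rate to users 2 and 3 leaves at most one bit for user 1.
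\end{abstract}

\section{Introduction}
In a cognitive interference channel (CIC), some transmitters know other users' messages in advance. Devroye, Mitran, and Tarokh (DMT) \cite{DMT} gave the first achievable region for two users, one of them cognitive. Later schemes added layers of superposition and binning (e.g., \cite{MGKS}), and were unified by Rini, Tuninetti, and Devroye (RTD) \cite{RTD}. Monemizadeh \cite{Mon} noticed that the DMT analysis omits dependencies among the codewords, and that including them increases seven of its bounds. One would like to know whether codebooks with richer dependencies can carry such improvements further.

The main candidates are algebraic codebooks, which have been known to help in networks since K\"orner and Marton \cite{KM}; see also \cite{NG,PZ}. Coset codes beat particular unstructured regions for three-user interference and broadcast channels \cite{PSP,PP}. For two users we know of neither such an example nor a proof that none exists. The closest converses concern particular constructions. Bandemer, El Gamal, and Kim \cite{BEK} found the optimal decoding region of i.i.d.\ superposition codes without binning. Sen, Lim, and Kim \cite{SLK} treated Marton coding with two codebooks, and nested coset codes for computation. Shirani and Pradhan \cite{SP} proved that a differently defined class of single-letter ensembles is suboptimal for sending correlated sources.

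We first define a class of ensembles that contains both the i.i.d.\ and the algebraic constructions, together with a quantity, the waste, that vanishes for the usual encoders. We then show that for two users and zero waste the whole class achieves exactly the classical unstructured regions. Finally, we show that from three users on, linear codes without cognition can beat every unstructured zero-waste ensemble, even one with full cognition. The results concern this class of codes on channels without encoder state information or feedback. They do not determine the capacity region of the CIC.

\section{Preliminaries}
A $K$-user discrete memoryless CIC consists of finite alphabets and a transition law $p(y_1,\dots,y_K|x_1,\dots,x_K)$, used without memory. Receiver $RXk$ wants message $k$. Transmitter $TXk$ knows message $k$ and a prescribed set of other messages; these sets form the \emph{cognition pattern}. For $K=2$, the patterns give the interference channel, the channel of \cite{DMT} (we let $TX2$ be the cognitive transmitter), and the broadcast channel with input $(X_1,X_2)$. Logarithms are binary, $x^+=\max(x,0)$, and ``whp'' means with probability tending to one as the block length $n$ grows.

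We recall the classical regions for the three two-user patterns.

\head{Theorem 1 (known inner bounds):} The following regions are achievable.

(i) (\cite{RTD}, in the form of \cite[Cor.~IV.1]{RTD2} with the users interchanged.) If only $TX2$ is cognitive, the region $\R^{RTD}$ of pairs $R_1=R_V+R_X+R_A$, $R_2=R_W+R_B$ such that
{\small
\begin{subequations}\label{rtd}
\begin{align}
R_W' &\ge \alpha \label{ra}\\
R_W'+R_B' &\ge \alpha+I(B;X_1|V,W) \label{rb}\\
R_W'+R_B'+R_A' &\ge \alpha+I(B;A,X_1|V,W) \label{rc}\\
R_V+R_X+L_W+L_A &\le I(Y_1;V,X_1,W,A)+\alpha \label{rd}\\
R_X+L_W+L_A &\le I(Y_1;X_1,W,A|V)+\alpha\\
R_X+L_A &\le I(Y_1;X_1,A|V,W)+\alpha\\
L_W+L_A &\le I(Y_1;W,A|V,X_1)+\alpha\\
L_A &\le I(Y_1;A|V,X_1,W) \label{rh}\\
R_V+L_W+L_B &\le I(Y_2;V,W,B) \label{ri}\\
L_W+L_B &\le I(Y_2;W,B|V)\\
L_B &\le I(Y_2;B|V,W) \label{rk}
\end{align}
\end{subequations}}%
for some $p(v,w,a,b,x_1,x_2)$. Here all rates are non-negative, $L_j=R_j+R_j'$, and $\alpha=I(W;X_1|V)$.

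(ii) (\cite{Marton}.) If both are cognitive, the region $\R^{M}$ of pairs such that, for some $p(w,a,b,x_1,x_2)$, we have $R_1\le I(W,A;Y_1)$, $R_2\le I(W,B;Y_2)$, and
\begin{equation}\label{marton}
R_1+R_2\le \min_{k}I(W;Y_k)+I(A;Y_1|W)+I(B;Y_2|W)-I(A;B|W).
\end{equation}

(iii) (\cite{HK}, in the equivalent form of \cite{CMGE}.) If neither is cognitive, the region $\R^{HK}$ of pairs $R_k=R_{kc}+R_{kp}$, with non-negative parts, such that
\begin{equation}\label{hk}
\begin{aligned}
R_{1p}&\le I(X_1;Y_1|V_1,V_2,Q), & R_1&\le I(X_1;Y_1|V_2,Q),\\
R_{1p}+R_{2c}&\le I(X_1,V_2;Y_1|V_1,Q),\quad & R_1+R_{2c}&\le I(X_1,V_2;Y_1|Q),
\end{aligned}
\end{equation}
and the same with the users interchanged, for some $p(q)p(v_1,x_1|q)p(v_2,x_2|q)$.

\vspace{5pt}
Each region is closed under lowering the rates. We now define the ensembles with which we compare them.

\head{Views:} Collect all the random variables of a scheme into one variable $U$, with distribution $p$ and finite support $\mathcal U$. A \emph{view} is a function of $U$, identified with the partition of $\mathcal U$ that it induces. Write $S\le T$ if $S$ is a function of $T$, and $0$ for the constant view. The join $S\vee T$ is the pair $(S,T)$. The meet $S\wedge T$ is the common part \cite{GK}, whose equivalence relation is generated by those of $S$ and $T$. Views act on sequences letter by letter. The \emph{overlap} of $u^n$ and $\tilde u^n$ is the largest view on which they agree; its equivalence relation is generated by the pairs $(u_i,\tilde u_i)$. A sequence is \emph{typical} if its type is within $\epsilon_n$ of $p$, for a fixed sequence $\epsilon_n\to0$.

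\head{Definition 1:} A \emph{table} with exponent $r$, a non-negative function on views, is a random set $\D\subseteq\mathcal U^n$ for each $n$ such that
\begin{align}
&\Pr\{\D\text{ contains a typical }u^n\text{ with }T(u^n)=t^n\}\le 2^{-nr(T)+o(n)},\label{T1}\\
&\Pr\{u^n,\tilde u^n\in\D\}\le 2^{-n(2r(U)-r(S))+o(n)}\quad\text{for typical $u^n,\tilde u^n$ with overlap $S$},\label{T2}\\
&r(S\vee T)+r(S\wedge T)\ge r(S)+r(T),\label{T3}
\end{align}
for all views $S,T$, uniformly in the sequences.

\vspace{5pt}
An intersection of finitely many independent tables is a table, and the exponents add. There are two basic kinds.

\head{Plain tables:} Fix a view $F$ and a rate $\rho\ge0$. Take a random list of $F$-sequences that contains any given typical one with probability at most $2^{-n\rho+o(n)}$, and any two distinct typical ones with probability at most $2^{-2n\rho+o(n)}$. Let $\D$ consist of the $u^n$ for which $F(u^n)$ is on the list. Then \eqref{T1}--\eqref{T3} hold with
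\begin{equation}\label{plain}
r(T)=\rho\,\one\{F\le T\}.
\end{equation}

\head{Algebraic tables:} Fix finite abelian groups $\mathbb A$ and $\G$, a subgroup $\Gamma$ of $\mathrm{Hom}(\mathbb A,\G)$, and arbitrary maps $\pi:\mathcal U\to\mathbb A$ and $\pi':\mathcal U\to\G$. Draw $G_{ji}\in\Gamma$ and $s_j\in\G$ uniformly and independently. Let $\D$ be the solution set of
\begin{equation}\label{alg}
\sum_{i=1}^n G_{ji}\,\pi(u_i)+s_j=\pi'(u_j),\qquad j=1,\dots,m=\lfloor\kappa n\rfloor,
\end{equation}
where either $\kappa=1$ (generator form) or $\pi'=0$ (parity-check form). For example, take $\mathbb A=\G=\F_q^K$ and let $\Gamma$ consist of the scalars. This gives $K$ coset codes that share one matrix, as in \cite{PSP,PP,SLK,LFPNG}. Other choices give codes over rings and abelian group codes \cite{SaP}.

Let $N(T)$ be the subgroup of $\G$ generated by all $\gamma(\pi(u)-\pi(\tilde u))$ and $\pi'(u)-\pi'(\tilde u)$ with $\gamma\in\Gamma$ and $T(u)=T(\tilde u)$. Then $\D$ is a table with
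\begin{equation}
r(T)=\kappa\log|\G/N(T)|.
\end{equation}
Indeed, modulo $N(T)$ the equations \eqref{alg} depend on $u^n$ only through $T(u^n)$, and the uniform $s_j$ give \eqref{T1}.

For \eqref{T2}, note that $u^n\in\D$ has probability $|\G|^{-m}$ given the matrix. If $u^n\in\D$, then $\tilde u^n\in\D$ exactly when $\sum_iG_{ji}(\pi(u_i)-\pi(\tilde u_i))=\pi'(u_j)-\pi'(\tilde u_j)$ for all $j$. The left sides are independent and uniform on the subgroup $N_0=\sum_i\Gamma(\pi(u_i)-\pi(\tilde u_i))$. The probability is therefore zero unless every right side lies in $N_0$. In that case $N_0=N(S)$, and both sequences lie in $\D$ with probability $|\G|^{-m}|N(S)|^{-m}$, as required.

Finally, \eqref{T3} follows from $N(S\wedge T)=N(S)+N(T)$, from $N(S\vee T)\subseteq N(S)\cap N(T)$, and from the identity $|N+N'|\,|N\cap N'|=|N|\,|N'|$ for subgroups.

\head{Definition 2:} A \emph{single-letter ensemble} consists of $p$, views $M_k$ and $X_k$ for $1\le k\le K$, and, for each $n$, a random code $\C$ and a random sequence $U^n$, with the following properties.
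\begin{itemize}
\item[(i)] $\C$ is known to all terminals and determines a table $\D$ with exponent $r$. The sequence $U^n$ is whp a typical member of $\D$.
\item[(ii)] Given $\C$, the messages $M_k^n=M_k(U^n)$ are independent, and $H(M_k^n|\C)/n\to R_k$.
\item[(iii)] Each message comes with its own independent local randomness. The channel input $X_k^n=X_k(U^n)$ is a function of $\C$, the messages known to $TXk$, and their local randomness.
\end{itemize}
The ensemble is \emph{reliable} if, for each $k$, some decoder recovers $M_k^n$ from $(Y_k^n,\C)$ whp. It is \emph{unstructured} if $\D$ is an intersection of finitely many independent plain tables and $r$ is the sum of their exponents. Its \emph{waste} is
\begin{equation}
\omega=\phi(U)-\liminf_{n}\tfrac1nH(U^n|\C),\qquad\text{where }\phi(T)=H(T)-r(T).
\end{equation}

Here and below, information quantities without a superscript $n$ are computed from $p$ and the channel. The table offers up to about $2^{n\phi(U)}$ typical sequences, and the waste is the part of this supply that the encoders leave unused. Some condition of this kind is necessary: with the full table $\D=\mathcal U^n$, the encoders could imitate any code of constant joint composition.

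\head{Superposition and binning schemes:} These fit Definition 2 as follows.

Name the values of an index of rate $L$ by a uniformly random injection into $\{1,\dots,\ell\}^n$, where $\log\ell>L$. The letters of the name form a uniform component of $U$, independent of the others. The set of names is a plain table of rate $\log\ell-L$.

For an i.i.d.\ codebook with generating law $\tilde p_j$, draw an independent codeword for every possible value of its index names and of the codewords on which it is superposed. This is a plain table of rate $\mathrm E_p[-\log\tilde p_j]$, whose view consists of those names, those codewords, and the new codeword. A time-sharing sequence is a codebook with no index. For algebraic codebooks use \eqref{alg}, with the index digits written along the time axis as components of $U$; the generating law then counts as uniform.

If the message rates are $R_k$ and the binning rates are $R'_j$, we obtain
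\begin{equation}\label{book}
\phi(U)=\sum_k R_k+\sum_j R_j'-D,
\end{equation}
where $D$ is the relative entropy of the law of the codeword letters under $p$ with respect to $\prod_j\tilde p_j$. Hence $\omega\le\sum_jR_j'-D$, whatever rule selects the bin indices. Generating the inputs by a memoryless channel at transmission time adds the same amount to both terms of $\omega$. The next lemma shows that oversized bins cause no waste under random selection.

\head{Lemma 1:} Let $0=T_0\le\dots\le T_t=U$, and let $c_1,\dots,c_t\ge0$ have sum $\phi(U)$. Suppose that, given $(\C,T_{j-1}^n)$, each $T_j^n$ is uniform on a set of candidates whose size is whp at least $2^{n(c_j-\delta_n)}$, where $\delta_n\to0$. Then $\omega=0$. The waste remains zero, after plain tables are added, if some of the selections are fixed in advance by random priorities that are part of the code.

\head{Proof:} The first claim is the chain rule. To fix selection $j$, give every $T_j$-sequence an independent uniform priority in $[0,1]$, and take the candidate of least priority. This does not change the joint law of $U^n$ and the original code. The winner whp has priority at most $n2^{-n(c_j-\delta_n)}$, and the sequences with such priorities form a plain table of rate $c_j$. Adding this table lowers both $\phi(U)$ and the chain-rule bound on the entropy rate by $c_j$. \hfill$\blacksquare$

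\vspace{5pt}
Second-moment proofs of covering lemmas \cite{EK,LFPNG} supply the required count. They show that the number $\nu$ of candidates has variance $o((\mathrm E\nu)^2)$, so that $\nu\ge\frac12\mathrm E\nu$ whp. In the RTD scheme, for instance, $D$ is the right side of \eqref{rc}, and candidates with different bin indices for $W$ are independent. The remaining pairs contribute $o((\mathrm E\nu)^2)$ to the variance when \eqref{ra}--\eqref{rc} are strict. Marton's scheme is a special case, and the Han--Kobayashi scheme has no bins. Thus the three regions of Theorem 1 are attained, up to closure, by unstructured ensembles with zero waste.

\section{Main Results}
We first explain what to expect. In the DMT ensemble, let $T$ consist of $Q$ and a set $\mathcal S$ of the four codewords $U_j$, with their indices of total rates $L_j$. Then
\[
\phi(T)=\sum_{j\in\mathcal S}L_j-\Big[\sum_{j\in\mathcal S}H(U_j|Q)-H(U_{\mathcal S}|Q)\Big].
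\]
The bracket produces the dependency terms of \cite{Mon}. Inequalities (3.3)--(3.16) of that paper say that $\phi(T)+H(Y_k|T)$ is no larger at the set decoded by $RXk$ than at any of its subsets. We will see that in every zero-waste ensemble, a receiver is governed by a view that minimizes this function.

With two receivers, the two minimizing views can be compared using only \eqref{T3}, which holds for both kinds of table. With three receivers, plain exponents also obey inclusion--exclusion, and algebraic ones need not. If $X_2$ and $X_3$ are independent and uniform and share a parity-check matrix, then $X_2$, $X_3$ and $X_2+X_3$ have trivial pairwise meets and equal exponents, but the exponent of their join is only twice as large.

\head{Theorem 2 (two users):} Let $K=2$, and consider a reliable single-letter ensemble with rates $(R_1,R_2)$ and waste $\omega$.
\begin{itemize}
\item[(i)] If only $TX2$ is cognitive, then $\big((R_1-2\omega)^+,(R_2-4\omega)^+\big)\in\R^{RTD}$.
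\item[(ii)] If both transmitters are cognitive, the same pair lies in $\R^{M}$.
\item[(iii)] If neither is cognitive and $\omega=0$, then $(R_1,R_2)\in\R^{HK}$.
\end{itemize}

\head{Theorem 3 (three users):} Let $X_1,X_2,X_3\in\F_q$. For $k=2,3$, let $Y_k$ be $X_k$ erased with probability $\frac12$. Let
\begin{equation}
Y_1=\big(\Theta,\;X_1+\Theta(X_2+X_3)\big),
\end{equation}
where $\Theta$ is uniform on $\F_q$ and is drawn afresh by the channel at each use.
\begin{itemize}
\item[(i)] Without cognition, reliable zero-waste ensembles of coset codes approach $R_1=R_2=R_3=\frac12\log q$. This is the symmetric capacity for every cognition pattern.
\item[(ii)] For every cognition pattern, every reliable unstructured ensemble satisfies
\begin{equation}\label{three}
R_1+2R_2+2R_3\le 2\log q+1+10\omega.
\end{equation}
\end{itemize}

\head{Corollary 1:} Fix $K\ge2$ and any cognition pattern. Compare the closure of the rates of all reliable zero-waste ensembles with the closure of the rates of the unstructured ones. The two regions coincide for every channel if and only if $K=2$. In that case they equal the closure of the corresponding region of Theorem 1.

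\vspace{5pt}
For $K=2$ this is Theorem 2 together with the end of Section II. For $K\ge3$, apply Theorem 3 with $q\ge5$, so that $\frac52\log q>2\log q+1$, and give any further users one-letter alphabets.

\head{Remark 1:} There is an interference channel whose capacity region is strictly larger than $\R^{HK}$ \cite{NXY}. There is also a broadcast channel whose private-message sum capacity exceeds the largest sum rate in $\R^M$ \cite{HLL}; it is a DMT channel with $|\mathcal X_1|=1$. By Theorem 2, no zero-waste single-letter ensemble closes these gaps, whatever its layers, algebraic structure or decoder. The codes that beat the classical regions there are ensembles for two uses of the channel at a time, which Definition 2 does not allow.

\vspace{5pt}
The proofs use three lemmas. Let $Y$ be a channel output or a constant, and put
\begin{equation}
\phi_Y(S)=H(S,Y)-r(S),\qquad g_Y(T)=\min_{S\ge T}\phi_Y(S).
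\end{equation}
We omit the subscript when $Y$ is constant. The function $g_Y$ is non-decreasing. By \eqref{T3} and the submodularity of entropy,
\begin{align}
\phi_Y(S\vee T)+\phi_Y(S\wedge T)&\le\phi_Y(S)+\phi_Y(T),\label{sub1}\\
\phi_Y(S\vee T)+\phi(S\wedge T)&\le\phi(S)+\phi_Y(T).\label{sub2}
\end{align}
The first lemma extends \cite[Lemma 1]{BEK} to tables. Minimum formulas of this type also describe random hashing \cite{Matus}, and treating a code as a source restricted by random bins follows \cite{YAG}.

\head{Lemma 2 (entropies):} In every single-letter ensemble, $\phi\ge0$ and, for every view $T$,
\begin{equation}\label{ent}
g_Y(T)-2\omega-o(1)\le\tfrac1nH(T^n,Y^n|\C)\le g_Y(T)+o(1).
\end{equation}

\head{Proof:} We use the following fact twice. Suppose that a random $n$-sequence over a fixed alphabet lies whp in a set that is determined by $\C$ and has expected size at most $2^{nc+o(n)}$. Then $c\ge0$, and by Jensen's inequality the entropy of the sequence given $\C$ is at most $nc+o(n)$.

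Call $(u^n,y^n)$ \emph{good} if $u^n$ is a typical member of $\D$ and the joint type is within $\epsilon_n'$ of $p(u)p(y|u)$. If $\epsilon_n'\to0$ slowly enough, then $(U^n,Y^n)$ is good whp. By \eqref{T1}, the expected number of values of $(S(u^n),y^n)$ over good pairs is at most $2^{n\phi_Y(S)+o(n)}$. This gives $\phi_Y(S)\ge0$ and, on minimizing over $S\ge T$, the upper bound.

For the lower bound, let $\tilde U^n$ be a conditionally independent copy of $U^n$ given $(T^n,Y^n,\C)$. Then $(U^n,Y^n)$ and $(\tilde U^n,Y^n)$ are both good whp, and the overlap of $U^n$ and $\tilde U^n$ is some $S\ge T$. At most $2^{n(2H(U,Y)-H(S,Y))+o(n)}$ triples $(u^n,\tilde u^n,y^n)$ have overlap $S$ and the required joint types. By \eqref{T2}, the expected number of them with both pairs good is at most $2^{n(2\phi_Y(U)-\phi_Y(S))+o(n)}$. There are finitely many views, so
\begin{align*}
2H(U^n,Y^n|\C)-H(T^n,Y^n|\C)&=H(U^n,\tilde U^n,Y^n|\C)\\
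&\le n\big(2\phi_Y(U)-g_Y(T)\big)+o(n).
\end{align*}
Since the channel is memoryless, $H(U^n,Y^n|\C)\ge n(\phi_Y(U)-\omega)-o(n)$. The lower bound follows. \hfill$\blacksquare$

\vspace{5pt}
The other two lemmas involve no codes. Call a function $r\ge0$ \emph{admissible} if it satisfies \eqref{T3} and $\phi\ge0$. Then $\phi(0)=g(0)=0$. Call a view $T$ \emph{closed} if $\phi(T)=g(T)$.

\head{Lemma 3 (closed views):} Let $r$ be admissible.
\begin{itemize}
\item[(a)] Meets of closed views are closed. Every $T$ has a smallest closed view $\bar T\ge T$, and $g(\bar T)=g(T)$.
\item[(b)] If $S$ and $T$ are closed, then
\begin{equation}\label{key}
g(S\vee T)\le g(S)+g(T)-g(S\wedge T)-I(S;T|S\wedge T).
\end{equation}
\item[(c)] If $A$ minimizes $\phi_Y$ over all views, then $A$ is closed and, for every $T$,
\begin{equation}\label{dec}
g(A)-g(T)\le I(A;Y|T).
\end{equation}
\end{itemize}

\head{Proof:} (a) If $T$ is closed, then $\phi(S\vee T)\ge\phi(T)$, so \eqref{sub1} gives $\phi(S\wedge T)\le\phi(S)$ for all $S$. For closed $T_1,T_2$ and $S\ge T_1\wedge T_2$, two applications give $\phi(T_1\wedge T_2)\le\phi(S)$. Now let $\bar T$ be the meet of all closed views above $T$. A view $S^*$ that attains $g(T)$ is one of them. Hence $T\le\bar T\le S^*$ and $g(\bar T)=g(T)$.

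(b) Use $g(S\vee T)\le\phi(S\vee T)$, inequality \eqref{T3}, part (a), and the identity
\[
H(S,T)=H(S)+H(T)-H(S\wedge T)-I(S;T|S\wedge T).
\]

(c) For all $S$ we have $\phi(A)-\phi(S)\le H(Y|S)-H(Y|A)$. For $S\ge A$ the right side is at most zero, so $A$ is closed. For $S=\bar T$ it is at most $H(Y|T)-H(Y|A,T)$. \hfill$\blacksquare$

\vspace{5pt}
The last lemma removes from prescribed views the part that a receiver cannot decode. For a set $J$ of users, write $P_J=\bigvee_{k\in J}P_k$ and $\rho_J=\sum_{k\in J}\rho_k$.

\head{Lemma 4 (thinning):} Let $r$ be admissible and let $P_1,\dots,P_K$ be views. Put
\[
\rho_k=g_{Y_k}(P_k)-g_{Y_k}(0),\qquad r'(T)=r(T)+\sum_k\rho_k\one\{P_k\le T\},
\]
and define $\phi',g'$ from $r'$. Then $0\le\rho_k\le g(P_k)$ and
\begin{equation}\label{thin}
g_Y'(T)=\min_J\{g_Y(T\vee P_J)-\rho_J\}.
\end{equation}
Each $\phi'_{Y_k}$ has a global minimizer $A_k\ge P_k$. If $g(P_J)\ge\rho_J$ for all $J$, then $r'$ is admissible.

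\head{Proof:} Monotonicity gives $\rho_k\ge0$. Applying \eqref{sub2} to views that attain $g(P_k)$ and $g_{Y_k}(0)$, and using $\phi\ge0$, gives $\rho_k\le g(P_k)$. Formula \eqref{thin} holds because $\phi_Y'(S)$ is the minimum of $\phi_Y(S)-\rho_J$ over the sets $J$ with $P_J\le S$.

Applying \eqref{sub1} to views that attain $g_{Y_k}(P_J)$ and $g_{Y_k}(P_k)$ gives
\[
g_{Y_k}(P_J\vee P_k)\le g_{Y_k}(P_J)+\rho_k.
\]
So the minimum in \eqref{thin} for $g'_{Y_k}(0)$ is attained by some $J$ containing $k$. A view that attains $g_{Y_k}(P_J)$ then serves as $A_k$. Finally, $r'$ satisfies \eqref{T3} because \eqref{plain} does, and the last hypothesis says that $g'(0)\ge0$. \hfill$\blacksquare$

\head{Proof of Theorem 2:}

\head{Reduction:} Take $(P_1,P_2)$ to be $(M_1\vee X_1,M_2)$ in case (i), $(M_1,M_2)$ in case (ii), and $(M_1\vee X_1,M_2\vee X_2)$ in case (iii). In each case $P_1^n$ and $P_2^n$ are independent given $\C$. By Fano's inequality,
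\begin{align*}
nR_1&\le I(P_1^n;Y_1^n|\C)+o(n)\\
&=H(P_1^n|\C)+H(Y_1^n|\C)-H(P_1^n,Y_1^n|\C)+o(n),\\
nR_2&\le I(P_2^n;Y_2^n|\C)-I(P_2^n;P_1^n|\C)+o(n)\\
&=H(P_1^n,P_2^n|\C)-H(P_1^n|\C)+H(Y_2^n|\C)-H(P_2^n,Y_2^n|\C)+o(n).
\end{align*}
With $\rho_k$ as in Lemma 4, Lemma 2 gives $R_1\le a_1+2\omega$ and $R_2\le a_2+4\omega$, where
\[
a_1=g(P_1)-\rho_1\ge0,\qquad a_2=g(P_1\vee P_2)-g(P_1)-\rho_2.
\]
If $a_2<0$, which requires $\omega>0$, replace $P_2$ by the constant view; this makes $a_2=0$. It now suffices to place $(a_1,a_2)$ in the stated region.

Since $a_1+a_2\ge0$, the function $r'$ of Lemma 4 is admissible. We work with it from now on and drop the primes. By \eqref{thin},
\begin{equation}\label{red}
g(P_1)=a_1,\qquad g(P_1\vee P_2)=a_1+a_2.
\end{equation}
In case (iii) we also have $g(P_2)=a_2$. Indeed, before thinning, Lemma 2 with $\omega=0$ gives $g(P_1\vee P_2)=g(P_1)+g(P_2)$, so the construction is symmetric in the users.

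Replace $P_1$ and $P_2$ by their closures. By Lemma 3(a), these equalities are preserved. The minimizers $A_k$ are closed, so still $P_k\le A_k$.

\head{One cognitive transmitter:} Write $P=P_1$, $A=A_1$, $B=A_2$, and define the closed views
\[
V=P\wedge B,\qquad W=A\wedge B,\qquad E=\overline{P\vee W}.
\]
Then $X_1\le P\le E\le A$ and $V\le W\le E$. Moreover, $P\wedge W=V$ and $E\wedge B=W$. Let $\alpha=I(W;X_1|V)$. Applying \eqref{key} to the pairs $(P,W)$, $(E,B)$ and $(A,B)$ gives
\begin{align}
g(E)&\le g(P)+g(W)-g(V)-\alpha,\label{k1}\\
g(E\vee B)&\le g(E)+g(B)-g(W)-I(B;X_1|W),\label{k2}\\
g(E\vee B)\le g(A\vee B)&\le g(A)+g(B)-g(W)-I(A;B|W).\label{k3}
\end{align}
Use $V,W,A,B$ as the auxiliary variables in \eqref{rtd}, with the rates
\begin{align*}
R_X&=g(E)-g(W)+\alpha, & R_V&=g(P)-R_X,\\
R_W&=g(E)-g(P), & R_W'&=\alpha,\\
R_A&=0, & R_A'&=g(A)-g(E),\\
R_B&=g(E\vee B)-g(E), & R_B'&=g(B)-g(W)-R_B.
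\end{align*}
By \eqref{k1}, $R_V\ge g(V)\ge0$. By \eqref{k2}, $R_B'\ge I(B;X_1|W)\ge0$. The other rates are non-negative because $g$ is non-decreasing. Thus \eqref{ra} and \eqref{rb} hold, and \eqref{rc} is \eqref{k3}.

The left sides of \eqref{rd}--\eqref{rh} equal, in order,
\[
g(A)+\alpha,\quad g(A)-R_V+\alpha,\quad g(A)-g(W)+\alpha,\quad g(A)-g(P)+\alpha,\quad g(A)-g(E).
\]
We have $R_V\ge g(V)$, $g(P)\ge g(V\vee X_1)$ and $g(E)\ge g(W\vee X_1)$. The five inequalities therefore follow from \eqref{dec} with $T=0$, $V$, $W$, $V\vee X_1$ and $W\vee X_1$.

The left sides of \eqref{ri}--\eqref{rk} equal $g(B)$, $g(B)-R_V$ and $g(B)-g(W)$. These three inequalities follow from \eqref{dec} for $B$, with $T=0$, $V$ and $W$.

Finally, \eqref{red} gives $R_V+R_X+R_A=a_1$ and $R_W+R_B=g(E\vee B)-g(P)\ge a_2$. Hence $(a_1,a_2)\in\R^{RTD}$.

\head{Two cognitive transmitters:} Again let $A=A_1$, $B=A_2$ and $W=A\wedge B$. By \eqref{key}, \eqref{dec} and \eqref{red},
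\begin{gather*}
a_1\le g(A)\le I(A;Y_1),\qquad a_2\le g(P_2)\le g(B)\le I(B;Y_2),\\
a_1+a_2\le g(A\vee B)\le g(A)+g(B)-g(W)-I(A;B|W).
\end{gather*}
In the last line, apply \eqref{dec} with $T=0$ to one of $A,B$ and with $T=W$ to the other. The two choices give \eqref{marton}. Hence $(a_1,a_2)\in\R^M$.

\head{No cognitive transmitter:} Put
\[
Q=P_1\wedge P_2,\qquad V_1=A_2\wedge P_1,\qquad V_2=A_1\wedge P_2,
\]
so that $Q\le V_k\le P_k$. Since $g(P_1\vee P_2)=g(P_1)+g(P_2)$, inequality \eqref{key} forces $g(Q)=0$ and $I(P_1;P_2|Q)=0$. The distribution therefore factors as Theorem 1(iii) requires.

Next, $g(P_1)+g(P_2)\le g(A_1\vee P_2)$, so \eqref{key} for the pair $(A_1,P_2)$ gives
\begin{equation}\label{h1}
g(P_1)+g(V_2)\le g(A_1)-I(A_1;P_2|V_2).
\end{equation}
The output $Y_1$ depends on $U$ only through $(P_1,P_2)$, and $P_1\le A_1$. Thus
\begin{equation}\label{h2}
I(A_1;Y_1|P_1,V_2)\le I(A_1;P_2|P_1,V_2)\le I(A_1;P_2|V_2).
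\end{equation}
For any $T\le P_1\vee V_2$, combining \eqref{dec}, \eqref{h1} and \eqref{h2} yields
\begin{align}
g(P_1)+g(V_2)-g(T)&\le I(A_1;Y_1|T)-I(A_1;Y_1|P_1,V_2)\nonumber\\
&=I(P_1,V_2;Y_1|T)=I(X_1,V_2;Y_1|T).\label{h3}
\end{align}
The last step holds because $P_1$ and $X_2$ are independent given $V_2$.

Set $R_{kc}=g(V_k)$ and $R_{kp}=g(P_k)-g(V_k)$. Take $T=V_1\vee V_2$, $V_2$, $V_1$ and $Q$ in \eqref{h3}, and use $g(V_1\vee V_2)\le g(V_1)+g(V_2)$. This gives the four inequalities \eqref{hk}. Those for $RX2$ follow by symmetry, so $(a_1,a_2)\in\R^{HK}$. \hfill$\blacksquare$

\head{Proof of Theorem 3:} Write $\lambda=\log q$ and $Z=X_2+X_3$.

\head{Codebook generation and encoding:} We align the two interferers, as in \cite{PSP,PP}. Let $U=(X_1,X_2,X_3)$ be uniform, let $M_k=X_k$, and fix $\kappa\in(\frac12,1)$. Draw two independent uniform matrices $G_1,G_2\in\F_q^{m\times n}$, where $m=\lfloor\kappa n\rfloor$, and three independent uniform syndromes. The codebooks are the cosets
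\[
G_1x_1^n=\sigma_1,\qquad G_2x_2^n=\sigma_2,\qquad G_2x_3^n=\sigma_3.
\]
They form two independent algebraic tables. Each transmitter independently sends a uniform word of its coset. Both matrices have full rank whp. Hence $U^n$ is whp typical, $R_k=(1-\kappa)\lambda$, and $\phi(U)=3(1-\kappa)\lambda$. The waste is zero.

\head{Decoding and error analysis:} Up to vanishing total variation, we may draw the three words uniformly and independently of the matrices, and then compute the syndromes. A given wrong word then has the right syndrome with probability $q^{-m}$. At $RX2$ and $RX3$, whp $q^{n/2+o(n)}$ words agree with the output. Since $\kappa>\frac12$, both receivers decode correctly whp.

The sum $Z^n$ lies in the known coset $G_2z^n=\sigma_2+\sigma_3$. Receiver $RX1$ looks for a pair $(x_1^n,z^n)$ that has the right syndromes and agrees with its output. Exactly $q^n$ pairs agree with the output. Those with both words wrong contribute at most $q^{n-2m}\to0$ to the error probability. If $z^n$ is right, so is $x_1^n$. If only $z^n$ is wrong, it differs from $Z^n$ only where $\Theta_i=0$. There are whp at most $q^{n/q+o(n)}$ such words, and $\kappa>1/q$, so their contribution also vanishes.

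Letting $\kappa\downarrow\frac12$ gives the rates in (i). No code can have $R_2>\lambda/2$, the capacity of the erasure channel. This proves (i).

\head{Reduction for unstructured ensembles:} Let $\hat R_k=(R_k-2\omega)^+$. Put $P_k=M_k$ if $R_k\ge2\omega$, and $P_k=0$ otherwise. Fano's inequality and Lemma 2 give $\rho_k\le2\omega$. The independence of the messages and Lemma 2 then give $g(P_J)-\rho_J\ge\sum_{k\in J}\hat R_k\ge0$ for every $J$.

Pass to the admissible function $r'$ of Lemma 4 and drop the primes. It is still a sum of terms of the form \eqref{plain}. By \eqref{thin}, the minimizers $A_k$ satisfy
\begin{equation}\label{rj}
\sum_{k\in J}\hat R_k\le g(P_J)\le g\Big(\bigvee_{k\in J}A_k\Big).
\end{equation}

\head{Inclusion--exclusion:} Let $W_{ij}=A_i\wedge A_j$ and $W=A_1\wedge A_2\wedge A_3$. These views are closed. For any view $F$,
\[
\one\{F\le A_1\vee A_2\vee A_3\}\ge\sum_k\one\{F\le A_k\}-\sum_{i<j}\one\{F\le W_{ij}\}+\one\{F\le W\},
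\]
because the right side indicates whether $F\le A_k$ for some $k$. The same inequality therefore holds for $r$. This is the only step that uses the absence of algebraic structure. With \eqref{rj} and $g\le\phi$, it gives
\begin{equation}\label{s3}
\hat R_1+\hat R_2+\hat R_3\le\sum_kg(A_k)-\sum_{i<j}g(W_{ij})+g(W)-\Delta,
\end{equation}
where
\[
\Delta=\sum_kH(A_k)-\sum_{i<j}H(W_{ij})+H(W)-H(A_1,A_2,A_3).
\]
Also, \eqref{key} and \eqref{rj} give $\hat R_2+\hat R_3\le g(A_2)+g(A_3)-g(W_{23})$. For $k=2,3$ put
\[
e_k=g(A_k)-g(W_{1k})-g(W_{23})+g(W).
\]
Adding the bound on $\hat R_2+\hat R_3$ to \eqref{s3} and using $g(W)\ge0$, we obtain
\begin{equation}\label{sum}
\hat R_1+2\hat R_2+2\hat R_3\le g(A_1)+g(A_2)+g(A_3)+e_2+e_3-\Delta.
\end{equation}

\head{Receivers 2 and 3:} Let $d=I(W_{13};W_{23}|W)$. Expanding into entropies shows that
\[
\Delta+d=I(A_1;A_2|W_{12})+I(A_3;A_1,A_2|W_{13},W_{23}).
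\]
We now use, in turn, \eqref{key}, then \eqref{dec} for the erasure channel, then the chain rule, and finally this identity with $X_3=Z-X_2$:
\begin{align}
e_3&\le g(A_3)-g(W_{13}\vee W_{23})-d\nonumber\\
&\le\tfrac12I(A_3;X_3|W_{13},W_{23})-d\nonumber\\
&\le\tfrac12\big[I(A_3;A_1,A_2|W_{13},W_{23})+H(X_3|A_1,A_2)\big]-d\nonumber\\
&\le\tfrac12\big[\Delta+H(Z|A_1)+H(X_2|A_2)\big].
\end{align}
In the same way, $e_2\le\frac12[\Delta+H(Z|A_1)+H(X_3|A_3)]$. Moreover, \eqref{dec} with $T=0$ gives $g(A_k)\le\frac12[\lambda-H(X_k|A_k)]$ for $k=2,3$. Substituting these four bounds into \eqref{sum}, the terms in $\Delta$ and $H(X_k|A_k)$ cancel:
\begin{equation}\label{almost}
\hat R_1+2\hat R_2+2\hat R_3\le g(A_1)+H(Z|A_1)+\lambda.
\end{equation}

\head{Receiver 1:} Let $(X,Z)$ be any pair over $\F_q$ that is independent of $\Theta$, and let $(X',Z')$ be an independent copy. If $Z'\ne Z$, exactly one value of $\Theta$ gives $X'+\Theta Z'=X+\Theta Z$. So, given $(X,Z)$, this equality has probability at most $p(Z)+1/q$. Two applications of Jensen's inequality give
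\begin{align*}
H(X+\Theta Z|\Theta)&\ge-\mathrm E\log\Big(p(Z)+\frac1q\Big)\\
&\ge H(Z)-\log\Big(1+\mathrm E\frac{1}{q\,p(Z)}\Big)\ge H(Z)-1.
\end{align*}
Apply this to $(X_1,Z)$ conditionally on each value of $A_1$. By \eqref{dec},
\[
g(A_1)\le I(A_1;Y_1)\le\lambda-H(X_1+\Theta Z|\Theta,A_1)\le\lambda-H(Z|A_1)+1.
\]
Hence the right side of \eqref{almost} is at most $2\lambda+1$. Since $R_k\le\hat R_k+2\omega$, inequality \eqref{three} follows. The argument placed no restriction on what the transmitters know, so it holds for every cognition pattern. \hfill$\blacksquare$

\end{document}
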